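# Joint maximum-likelihood recovers phylogenies of every size, down to a sharp branch length threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the likelihood jointly over a phylogeny and its ancestral sequences is fast, and is recommended for trees with short branches. The method is inconsistent in general, and it has not been known when it succeeds. In this paper, we determine its large-data behavior on short branches, for any number of taxa and under every symmetric substitution model. Suppose all branch lengths lie between $\delta g^2$ and $g$, where $g$ is below a constant that does not depend on the tree. Up to an arbitrarily small margin, a branch of length $p$ is recovered exactly when $p+\beta>(e-1)\alpha$, where $\alpha\ge\beta$ are the products of the two adjacent lengths at its two ends. Otherwise it is collapsed. In particular, joint inference is consistent for the topology when all lengths lie between $(e-1+\delta)g^2$ and $g$, and the constant $e-1$ cannot be lowered. Every branch length is estimated to within $O(g^2)$, uniformly in the size of the tree.

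## Introduction

A phylogenetic likelihood can treat ancestral sequences either as variables to be summed over or as parameters to be fitted. The second choice goes back to Barry and Hartigan [1987], and is called ancestral, or joint, maximum likelihood. Sagulenko et al. [2018] use it as a fast approximation on large trees with short branches. Does it give the right answer there?

The known statistical results are negative. Mossel et al. [2009] showed that joint inference can shrink a tree to a star when the tips are nearly independent, and asked about models with more than two states. Shaw and Matsen [preprint] studied the four-taxon Farris tree and reported regions in which the interior branch is estimated as zero. The journal version of that work [Shaw et al., 2019] adds that branch lengths are estimated correctly only on a set of measure zero. Shaw and Matsen ask where the approximation breaks down, for both topology and branch lengths, and what happens beyond four taxa and two states. To our knowledge, no sufficient condition for topological consistency has been proved that is uniform in the number of taxa.

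The size of the tree is the main obstacle. On a fixed tree with very short branches, almost every site has at most two substitutions, and one can expand the likelihood. On a large tree, every site has many substitutions. The discrepancy between the joint and marginal objectives then grows with the number of taxa, and can far exceed the signal for any one branch.

In this paper, we show that the global joint optimum is nevertheless decided branch by branch, by an explicit inequality between each branch and its neighbors. This gives a consistency theorem for trees of every size, the location of the boundary at which branches collapse, and a uniform bound on branch length bias. The proof uses entropy inequalities to show that an optimal tree which disagrees with the truth in $k$ places in fact disagrees in fewer than $k$, unless $k=0$.

## Phylogenetic maximum likelihood

We use the symmetric model on the alphabet $\mathbb Z_r$, $r\ge2$, with uniform stationary distribution, and put $\nu=r-1$. The case $r=2$ is the binary symmetric model and $r=4$ is the Jukes–Cantor model.

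Data are generated on an unrooted binary tree $T$ with $m\ge3$ tips. Along edge $i$, the state changes to each particular other state with probability $p_i$. We call $p_i$ the *length* of the edge. Its fidelity is $1-rp_i$, and its expected number of substitutions is $\nu p_i+O(p_i^2)$. We observe $n$ independent columns $\mathbf y_1,\dots,\mathbf y_n$, each distributed as $Y$.

### The joint objective

A candidate consists of a binary topology $\tau$ on the same tips and a length $q_f\in[0,1/r]$ for each of its edges. Zero lengths allow multifurcations. Joint inference maximizes the profile likelihood

$$
L'_n(\tau,q)=\prod_{j=1}^n\max_{\mathbf h}\Pr(\mathbf y_j,\mathbf h\mid\tau,q),\tag{1}
$$

where $\mathbf h$ ranges over ancestral states. With infinitely many sites, this amounts to minimizing

$$
J(\tau,q)=-\mathbb E\log\max_{\mathbf h}\Pr(Y,\mathbf h\mid\tau,q)-\log r .\tag{2}
$$

We call a global minimizer of $J$ a *limiting estimate*. Almost surely, for all large $n$, each maximizer of (1) has the topology and the zero-length edges of a limiting estimate, and the difference in lengths tends to zero (Lemma 1).

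Given a limiting estimate and an edge $i$ of $T$, let $\hat p_i$ be the length of the edge of $\tau$ that splits the tips as $i$ does. Put $\hat p_i=0$ if there is no such edge.

## Consistency of joint inference

Fix $r\ge2$ and $0<\delta<1$. Each theorem below holds for all $0<g\le g_0$, where $g_0>0$ **depends only on $r$ and $\delta$**. The estimator is not told $g$ or $\delta$. Proofs are in the Appendix.

### Consistency in topology estimation

**Theorem 1.** *For every $m$ and every binary tree $T$, if*

$$
(e-1+\delta)g^2\le p_i\le g\quad\text{for all }i,
$$

*then almost surely, for all large $n$, joint inference returns $T$ with all lengths positive.*

*Conversely, every binary tree with $m\ge4$ has a nonempty open set of length vectors, with entries in $[(e-1-\delta)g^2,g]$, on which $\hat p_i=0$ for some interior edge $i$.*

This follows from a criterion for individual branches. At each end of edge $i$, multiply the lengths of the other two edges, taking the product to be zero at a tip. Call the two products $\alpha_i\ge\beta_i$, and define

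$$
\bar p_i=p_i+\alpha_i+\beta_i,\qquad \mu_i=\bar p_i-e\,\alpha_i .
$$

**Theorem 2.** *Suppose $\delta g^2\le p_i\le g$ for all $i$. Every limiting estimate has the following properties.*

*(a) If $\mu_i\ge\delta g^2$, then $\hat p_i>0$.*

*(b) If $\mu_i\le-\delta g^2$, then $\hat p_i=0$.*

*(c) Every edge whose split is not in $T$ has length at most $g^{2.2}$.*

Here is an informal reason for the constant $e$. Sites supporting edge $i$ arise from one substitution on it or from two parallel substitutions at either end, so they occur at a rate proportional to $\bar p_i$. Keeping the edge costs about $\bar p_i(\log(1/\bar p_i)+1)$. Removing it, and using the likelier parallel explanation, costs about $\bar p_i\log(1/\alpha_i)$. Keeping it is cheaper when $\bar p_i>e\alpha_i$. A false split has only the two parallel sources, and does not pay for itself because $2<e$.

The criterion separates the two classical four-taxon zones. Take $r=2$, two pendant branches of length $g$, and three other branches of length $cg^2$, with $c>0$ fixed and $g$ small.

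- On the Farris tree, where the long branches are sisters, the interior branch is recovered for $c>e-1$ and collapsed for $c<e-1$. In the fidelities of Shaw and Matsen, the boundary is asymptotically $1-y^*=\tfrac12(e-1)(1-x^*)^2$.
- On the Felsenstein tree, every $\alpha_i$ is $O(g^3)$, and joint inference recovers the tree for every $c$. Parsimony is misleading here for $c<1$ [Felsenstein, 1978].

### Bias in branch length estimation

**Theorem 3.** *Suppose $\delta g^2\le p_i\le g$ for all $i$. There is a constant $C=C(r,\delta)$ such that every limiting estimate satisfies, on every edge,*

$$
|\hat p_i-p_i|\le Cg^2,\qquad\text{and either}\quad \hat p_i=0\quad\text{or}\quad \left|\frac{\hat p_i}{\bar p_i}-1\right|\le\delta .
$$

*This statement and Theorem 2 also hold when $J$ is minimized with the topology fixed at $T$.*

Thus a branch much longer than $g^2$ has small relative bias, however deep it lies in the tree. A branch of order $g^2$ either absorbs the parallel substitutions next to it or disappears. Across the threshold, its estimate jumps from zero to about $e\alpha_i$.

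## Discussion

We have located the boundary at which joint inference loses branches on trees with short edges. The results support the short-branch condition of Sagulenko et al. [2018], with one qualification: a branch must not be too short compared with the product of two neighbors that meet it at the same end. No bound on the total length of the tree is needed.

Our argument builds on several earlier ideas. The entropy form of the objective appears in Addario-Berry et al. [2004], and Mossel et al. [2009] compare it with the entropy of the tips when branches are long. Roch and Sly [2017] bound the statistical distance between two trees in terms of the number of edges that must be rearranged to turn one into the other. Our charts play a similar role, although their theorem concerns the marginal likelihood on a bounded grid of lengths. Clancy et al. [2025a,b] study likelihood-based ancestral reconstruction and branch length estimation on a known topology with comparable short branches, again for the marginal likelihood. Foroughmand-Araabi and Goliaei [2026] show that the normalized joint and marginal losses agree within a factor of two, which does not locate the optimizer.

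Shaw and Matsen's preprint also asserts convergence to a wrong topology for long branches. That range is outside ours. We work directly from (1) and use none of their appendix calculations, in which Tables S2–S4 enter joint probabilities where conditional ones are required.

Our results have limits. The constant $g_0$ supplied by the proof is extremely small, and we have not investigated numerically how far the asymptotic boundary remains accurate. We give no bound on the number of sites required. We describe global optima, which alternating optimization need not find. When some true branches collapse, we show that false branches are negligible, but not that they vanish. Branches much shorter than $g^2$, and asymmetric substitution models, are not covered.

## References

L. Addario-Berry, B. Chor, M. Hallett, J. Lagergren, A. Panconesi, and T. Wareham. Ancestral maximum likelihood of evolutionary trees is hard. *Journal of Bioinformatics and Computational Biology*, 2(2):257–271, 2004.

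D. Barry and J. A. Hartigan. Statistical analysis of hominoid molecular evolution. *Statistical Science*, 2:191–207, 1987.

D. Clancy Jr., H. Lyu, and S. Roch. Sample complexity of branch-length estimation by maximum likelihood. arXiv:2507.22038, 2025a.

D. Clancy Jr., H. Lyu, S. Roch, and A. Sly. Likelihood-based root state reconstruction on a tree: sensitivity to parameters and applications. arXiv:2501.13208, 2025b.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

J. Felsenstein. Cases in which parsimony or compatibility methods will be positively misleading. *Systematic Zoology*, 27(4):401–410, 1978.

M.-H. Foroughmand-Araabi and S. Goliaei. Small maximum likelihood on fixed Cavender–Farris–Neyman trees: an approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784, 2026.

E. Mossel, S. Roch, and M. Steel. Shrinkage effect in ancestral maximum likelihood. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 6(1):126–133, 2009.

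S. Roch and A. Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probability Theory and Related Fields*, 169:3–62, 2017.

P. Sagulenko, V. Puller, and R. A. Neher. TreeTime: maximum-likelihood phylodynamic analysis. *Virus Evolution*, 4(1):vex042, 2018.

C. Semple and M. Steel. *Phylogenetics*. Oxford University Press, 2003.

D. A. Shaw and F. A. Matsen IV. Joint maximum-likelihood of phylogenies and ancestral states is not consistent. Preprint.

D. A. Shaw, V. C. Dinh, and F. A. Matsen IV. Joint maximum likelihood of phylogeny and ancestral states is not consistent. *Molecular Biology and Evolution*, 36(10):2352–2357, 2019.

## Appendix

Assume throughout that $\delta g^2\le p_i\le g$ and that $g$ is sufficiently small. Put $\ell=\log(1/g)$. The symbols $O$ and $o$ refer to $g\to0$. They may depend on $r$ and $\delta$, but are uniform in the trees and their lengths.

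We write $H$ for entropy and $I$ for mutual information, and use their standard properties [Cover and Thomas, 2006]. An edge *touches* a set of vertices if it has an endpoint in that set.

Lemmas 2–4 show that, wherever a limiting estimate roughly agrees with $T$, it agrees to the precision claimed in the theorems. Lemmas 5–7 show that precise agreement outside $k$ places forces rough agreement outside $o(k)$ places.

### Substitution history formulation

Orient the edges of a tree. An assignment of states to its vertices gives an increment in $\mathbb Z_r$ on each edge. We call the vector of increments a *history*. We also regard it as a set of *substitutions*, meaning edges together with their nonzero increments. This defines $|F|$ and $F'\subseteq F$, and we write $f\in F$ when $F$ has a substitution on $f$.

The *pattern* of a history is its vector of tip states modulo a common shift. Histories add edge by edge, and their patterns add accordingly. From now on $Y$ denotes the observed pattern.

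Let $X$ be the true states and $N$ the true history. The coordinates $N_i$ are independent. For a history $F$ on $T$, put $p_F=\prod_{i\in F}p_i$.

For a candidate $(\tau,q)$, put

$$
x_f=\frac{q_f}{1-\nu q_f},\qquad w_f=\log\frac1{x_f}\in[0,\infty],\qquad w(F)=\sum_{f\in F}w_f .
$$

An assignment with history $F$ has probability $r^{-1}e^{-w(F)}\prod_f(1+\nu x_f)^{-1}$. Hence

$$
J(\tau,q)=\mathbb E\min_{F\text{ with pattern }Y}w(F)+\sum_f\log(1+\nu x_f).\tag{3}
$$

We consider only candidates with $J<\infty$. Number the edges. The *reconstruction* $W(y)$ is the history of least weight with pattern $y$, with ties broken by minimizing $\sum_{f\in F}2^{\text{number of }f}$. Every pattern has positive probability, so all reconstructions have finite weight. Write $W=W(Y)$, and let $Z$ be the corresponding states, agreeing with $X$ at the tips. Then

$$
J=\sum_f c_f,\qquad c_f=\Pr(f\in W)\,w_f+\log(1+\nu x_f),
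$$

with $0\cdot\infty=0$. The cost $c_f$ is the cross-entropy of $W_f$ against the fitted increment distribution, so $c_f\ge H(W_f)$.

**Lemma 1.**

*(a) A nonempty history with constant pattern has at least three substitutions. If it has exactly three or four, it is obtained from a constant assignment by changing one internal vertex or two adjacent internal vertices, respectively, and its edges form the boundary of that set.*

*(b) Reconstructions are unique. Every subset of a reconstruction is the reconstruction of its own pattern.*

*(c) At a limiting estimate, $q_f=\min\{\Pr(f\in W)/\nu,\,1/r\}$ and $c_f=\eta(q_f)$, where*

$$
\eta(q)=-\nu q\log q-(1-\nu q)\log(1-\nu q).
$$

*If $q_f>0$, every single substitution on $f$ is a reconstruction.*

*(d) The maximizers of (1) approach the limiting estimates in the sense stated after (2).*

*Proof.* (a) Give the tips state zero. A component of the set of nonzero vertices that has $u$ vertices has $u+2$ boundary edges. Each carries a substitution, and different components have disjoint boundaries. The claims follow.

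(b) Two tied optimal histories use the same edges. If they differ, deleting those edges leaves a component without tips. Giving that component the state of a neighboring component removes a substitution and creates none, which is a contradiction. If a subset of a reconstruction had a better history with the same pattern, exchanging the two would improve the reconstruction. (This is the familiar property of coset leaders in coding theory.)

(c) Hold $W$ fixed and minimize each $c_f$ over $q_f$. If $q_f>0$, some reconstruction uses $f$. Now apply (b) and the symmetry between states.

(d) There are finitely many pairs consisting of a topology and a rule that assigns a history to each pattern. For each pair, the best lengths are given uniquely by the formula in (c), with empirical frequencies. These lengths and the resulting costs converge almost surely. Eventually, therefore, only pairs with limiting cost $\min J$ are selected. An edge used with probability zero also has empirical frequency zero. ∎

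### Matching a candidate to the true tree

Call an edge $i$ of $T$ *fragile* if $\alpha_i\ge g^{0.1}p_i$, and a *link* otherwise. For each fragile edge, fix a *designated pair* $a,b$ of edges at one of its ends with $p_ap_b=\alpha_i$. Then

$$
p_i\le g^{1.9},\qquad \alpha_i\ge\delta g^{2.1},\qquad p_a,p_b\ge\delta g^{1.1}.
$$

In particular, $a$ and $b$ are links.

A *knot* is a component left after deleting all links, and may be a single vertex. Each fragile edge has an end that meets no other fragile edge. A knot is therefore a star with at most three edges, and contains at most one tip. Contracting the knots gives a tree $\bar T$ of maximum degree at most six. All distances below are measured in $\bar T$. The distance to an edge is the smaller of the distances to the knots of its endpoints.

A *chart* is a bijection $\phi$ from the vertices of $T$ to those of $\tau$ that fixes the tips. We use it to transfer distances to $\tau$.

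**Definition.** A knot $\kappa$ is *rough* if the following conditions hold.

1. The set $\phi(\kappa)$ is connected. For each link $i$ from $\kappa$ to a knot $\kappa'$, there is an edge of $\tau$ from $\phi(\kappa)$ to $\phi(\kappa')$. We give it the same name and orientation. By counting degrees, these are all the edges leaving $\phi(\kappa)$.
2. These links satisfy $q_i\ge g^{0.01}p_i$ and $|q_i-p_i|\le g^{1.4}$. Each edge $f$ within $\phi(\kappa)$, called an *inner* edge, has $q_f\le g^{1.8}$.

At a rough knot, therefore,

$$
\begin{aligned}
&\ell-o(1)\le w_i\le2.1\ell &&\text{for links},\\
&w_i=\log(1/p_i)+o(1) &&\text{for links with }p_i\ge g^{1.3},\\
&w_f\ge1.8\ell-o(1) &&\text{for inner edges}.
\end{aligned}\tag{4}
$$

An inner edge divides $\phi(\kappa)$ into two parts, one of which has no tip. Shifting the states on that part replaces a substitution on the inner edge by substitutions on at most five links, of total weight $O(\ell)$. We call this *rerouting*.

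An inner edge is a *copy* of the fragile edge $i$ if it meets the designated pair of $i$ at a vertex. A link or copy is *faithful* if its length $q$ and the corresponding true length $p$ satisfy

$$
q\ge p/2,\qquad |q-p|\le C_1g^2 .
$$

The constant $C_1=C_1(r,\delta)$ is fixed in Lemma 4, whose proof uses only roughness.

**Definition.** A rough knot is *fine* if

1. its links are faithful;
2. each inner edge is a faithful copy or has length at most $g^{2.2}$;
3. each fragile edge $i$ without a faithful copy has $p_i\le2\alpha_i$.

A *cover* is a set $M$ of knots that contains every knot that is not rough, and such that each component of $\bar T-M$ has at most two links to $M$. Any set of $k$ knots can be enlarged to a set of at most $2k$ with the latter property, by adding the branch vertices of the subtree it spans. Distance to an empty cover is infinite.

### Locality of the reconstruction

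For a history $F$ on $T$, form $\tilde F$ by replacing each substitution on a fragile edge with the equivalent two substitutions on its designated pair, and summing. This preserves the pattern and uses only links.

Let $\tilde X$ be the states corresponding to $\tilde N$. They are constant on knots, and agree with $X$ on any knot whose fragile edges carry no substitution. Transfer $\tilde X$ to $\tau$ by the chart. Call a vertex $v$ an *error* if $Z_v\ne\tilde X_v$.

We bound errors by a Peierls argument. Let $M$ be a cover, and let $\Omega$ be the image of a component of $\bar T-M$. Let $U$ be a nonempty union of components of the set of errors in $\Omega$. Suppose $U$ has $u$ vertices and is touched by $j$ edges of $\tilde N$.

Reset $Z$ to $\tilde X$ on $U$. There are at least $u+2$ boundary edges, of which at most two are links to $M$. The reset thus removes at least $u-j$ substitutions. It adds at most $j+2$, all on links. Optimality and (4) give $0.9(u-j)\le2.1(j+2)$, and hence

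$$
j\ge(u-5)/4.\tag{5}
$$

Call a connected set of $s$ vertices in $\Omega$ *crowded* if it is touched by at least $(s-10)/8$ edges of $\tilde N$. Each coordinate of $\tilde N$ depends on at most three coordinates of $N$, and each coordinate of $N$ affects at most two of $\tilde N$. A given set is therefore crowded with probability at most $2^{9s}(\nu g)^{(s-10)/16}$. At most $9^s$ connected sets of size $s$ contain a given vertex $v$. Since $(s-10)/16\ge s/20+s/480$ for $s\ge60$, summing gives

$$
\Pr(v\text{ lies in a crowded set of size at least }t)\le g^{t/20}\qquad(t\ge60).\tag{6}
$$

**Lemma 2.** *Let $\kappa$ be at distance at least $1000$ from a cover. Outside an event of probability $O(g^3)$, there is $d\in\{300,500,700\}$ with the following property. If $N'$ and $W'$ consist of the substitutions of $N$ and $W$ at distance less than $d$ from $\kappa$, then*

1. *$|N'|\le2$;*
2. *$W'$ is the reconstruction of the pattern that $\tilde N'$ has on $\tau$;*
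3. *on $\phi(\kappa)$, the difference $Z-\tilde X$ equals the assignment that has history $W'-\tilde N'$ and vanishes at the tips.*

*Proof.* By (5) and (6), with probability $1-O(g^3)$ every error component that comes within distance $800$ of $\kappa$ has fewer than $60$ vertices. With the same probability, $N$ has at most two substitutions at distance less than $800$. Choose the first $d$ for which it has none at a distance in $[d-100,d+100)$.

Then $\tilde N'$ lies at distance less than $d-100$, and the rest of $\tilde N$ lies at distance at least $d+99$. Consider an error component that comes within distance $d$. It touches an edge of $\tilde N$, since otherwise resetting it would only remove substitutions. Because of its size, that edge is in $\tilde N'$, and every edge touching the component is at distance less than $d$.

Thus $W'-\tilde N'$ is the history of the assignment that equals $Z-\tilde X$ on these components and is zero elsewhere. This proves the third claim, and shows that $W'$ and $\tilde N'$ have the same pattern. Lemma 1(b) gives the second claim. ∎

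Statements about $N'$ will refer to this good event. There are $O(1)$ possible values $F$ of $N'$, and $\Pr(N'=F)\le p_F$. If $|F|\le2$ and $F$ lies at distance less than $200$, then also

$$
\Pr(N'=F)\ge(1-O(g))p_F-O(g^3).\tag{7}
$$

Say that $N'$ *imitates* a fragile edge $i$ if it has the pattern on $T$ of one substitution on $i$, and lies on $i$, on the designated pair, or, provided $\beta_i\ge g^{2.3}$, on the pair at the other end.

**Lemma 3.** *In Lemma 2, suppose that $(\tau,q)$ is a limiting estimate.*

*(a) If $N'$ is one substitution on a link, then $W'=N'$.*

*(b) Suppose $N'$ imitates a fragile edge $i$ in the knot $\kappa_i$. If $i$ has a copy of positive length, then $W'$ is one substitution on that copy. Otherwise $W'$ lies on two links of $\kappa_i$, each of weight at most $1.1\ell+O(1)$, and $w(W')\ge\log(1/\alpha_i)-o(1)$. In both cases the assignment in Lemma 2(3) vanishes outside $\phi(\kappa_i)$.*

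*(c) Suppose $p_{N'}\ge g^{2.3}$, and $f\in W'$ has $q_f\le g^{1.8}$. Then $|W'|=1$. Moreover, either $N'$ is one substitution on the true edge corresponding to $f$, or $N'$ lies on two links that meet $f$ at a vertex of $\tau$.*

*Proof.* Part (a) follows from Lemma 1(c).

For (b), let $F$ be the history on the designated pair $a,b$ that is equivalent to $N'$ on $T$. Its two increments are equal when oriented away from $\kappa_i$. We have $\tilde N'=F$ unless $N'$ lies on the other pair. In that case both pairs consist of links, the knot is the single edge $i$, and shifting all of $\phi(\kappa_i)$ turns $\tilde N'$ into $F$. So $W'$ always reconstructs the pattern of $F$. If $i$ has a positive copy, Lemma 1(c) applies.

Suppose it has none. We have $w(W')\le w(F)=\log(1/\alpha_i)+o(1)\le2.1\ell+O(1)$, so $|W'|\le2$. If $a$ and $b$ meet in $\tau$, the third edge at that vertex is inner, because $\phi(\kappa_i)$ is connected and has at least two vertices. That edge is then a copy. Lemma 1(a) now excludes $|W'|\le1$.

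Hence $W'$ lies on two edges of weight at most $1.1\ell+O(1)$, which must be links. If $W'\ne F$, the difference has three or four substitutions, all on links, including $a$ and $b$. Three is impossible by the preceding paragraph. With four, the edges bound two adjacent vertices, which must form $\phi(\kappa_i)$. Then $W'$ lies on the other pair at $i$, and has weight $\log(1/\beta_i)+o(1)$. In every case, only states in $\phi(\kappa_i)$ were shifted.

For (c), parts (a) and (b) settle $|N'|=1$. If $|N'|=2$, both edges have length at least $g^{1.3}$, so they are links and $w(W')\le2.3\ell+o(1)$. By (4), $f$ is the only edge of $W'$. Apply Lemma 1(a). ∎

### Local optimality

**Lemma 4.** *At a limiting estimate, every knot $\kappa$ at distance greater than $1000$ from a cover is fine. Each link $i$ of $\kappa$, and each positive copy of a fragile edge $i$ of $\kappa$, has length $(1+o(1))\bar p_i$. A fragile edge of $\kappa$ has $\mu_i\ge-o(g^2)$ if it has a positive copy, and $\mu_i\le o(g^2)$ if it does not.*

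*Proof.* We modify the candidate and supply histories for the modified tree. By (3) and optimality, the resulting change in cost is nonnegative. The first three cases need only distance at least $1000$.

*An inner edge $f$ that is not a copy.* Set its length to zero. By Lemma 3(c), outside an event of probability $O(g^{2.3})$, the edge is used only when $N'$ is one of at most $2\nu$ histories $F$ on a pair of links at an end of $f$. In these cases replace $W'$ by $F$, whose weight is $\log(1/p_F)+o(1)$. In all other cases reroute. Since $u\log(x/u)\le x/e$ for all $u>0$,

$$
0\le(1+o(1))\frac{2\nu x_f}{e}+O(g^{2.3}\ell)-\log(1+\nu x_f).
$$

Because $2<e$, this gives $q_f=O(g^{2.3}\ell)\le g^{2.2}$.

*A fragile edge $i$ with a positive copy $f$.* If $f$ meets two links at each end, the knot has just two vertices, and these are the two pairs at $i$. By Lemma 3(b,c), the events "$f\in W$" and "$N'$ imitates $i$" therefore differ with probability $O(g^{2.3})$. From (7) and Lemma 1(c),

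$$
q_f=(1+O(g))\bar p_i+O(g^{2.3}).
$$

So $f$ is faithful. Now set its length to zero, and move its substitutions to the designated pair $a,b$. This gives

$$
0\le\nu q_f(w_a+w_b-w_f)-\log(1+\nu x_f)=\nu q_f\bigl(\log(q_f/\alpha_i)-1+o(1)\bigr).
$$

Thus $\bar p_i\ge(e-o(1))\alpha_i$, and $\mu_i\ge-o(g^2)$.

*A fragile edge $i$ with no positive copy.* Set to zero all inner edges of $\phi(\kappa)$ that are not copies, rerouting whenever they are used. By the first case, this costs $O(g^{2.2}\ell)$. Each remaining positive inner edge divides the links and any tip of the knot as the corresponding true edge does. We may therefore resolve the knot as in $T$, without changing the split of any positive edge.

Give edge $i$ the parameter $x=e\alpha_i$. When $N'$ imitates $i$, replace $W'$ by one substitution on $i$. This event has probability $(1+o(1))\nu\bar p_i$, and by Lemma 3(b) the replacement saves at least $1-o(1)$. Hence

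$$
0\le-(1-o(1))\nu\bar p_i+\nu e\alpha_i+o(g^2).
$$

It follows that $\bar p_i=O(g^2)$ and $\mu_i\le o(g^2)$. Since $p_i\ge\delta g^2$ and $e-1<2$, we also get $p_i\le2\alpha_i$.

*A link $i$.* Single substitutions on $i$ contribute $(1+O(g))\nu p_i$ to $\Pr(i\in W)$. On the good event, any other contribution requires either $|N'|=2$ or a substitution on a fragile edge that has no positive copy and lies in a knot at an end of $i$. Such an edge has length $O(g^2)$, by the third case. So $q_i\ge(1-O(g))p_i$ and $q_i=p_i+O(g^2)$. This makes $i$ faithful for a suitable $C_1$.

Finally, a link has $\bar p_i=(1+o(1))p_i$. If $q_i>g^{1.8}$, the claimed asymptotic follows at once. Otherwise Lemma 3(c) applies. Three links that meet in $\tau$ also meet in $T$, because their common vertex is the image of a whole knot. The other contributions therefore total at most $\nu(\alpha_i+\beta_i)+O(g^{2.3})=o(p_i)$. ∎

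### Entropy bounds

The next lemma shows that a nearly correct candidate wastes only $O(g^2)$ per edge. A bound of $O(g^2\ell)$ would not suffice. Write $W_{-f}$ for all coordinates of $W$ other than $f$.

**Lemma 5.** *Let $(\tau,q)$ be any candidate with a chart under which every knot is fine. Then $J<\infty$, and every edge satisfies*

$$
c_f=O(g\ell),\qquad c_f-H(W_f\mid W_{-f})=O(g^2).
$$

*If $\Pr(f\in W)>0$, then $w_f=O(\ell)$.*

*Proof.* Rerouting proves finiteness and, with Lemma 1(b), the last claim. Links and copies now split the tips as the corresponding true edges do. A history on faithful edges may thus be read on either tree, with the same pattern.

Apply Lemma 2 at a knot touching $f$, with the empty cover. Let $G$ be the event that its conclusion holds and $p_{N'}\ge g^{2.1}$. Then $\Pr(G^c)=O(g^{2.1})$.

By fineness, a substitution on any true edge $j$ can be reproduced on $\tau$ with weight at most $\log(1/p_j)+O(1)$, using either the faithful edge or the designated pair. On $G$, then,

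$$
w(W')\le\log(1/p_{N'})+O(1)\le2.1\ell+O(1).
$$

Consequently $W'$ uses at most two edges, all faithful, and

$$
p_{N'}=O(p_{W'}).\tag{8}
$$

If $f$ is not faithful, it is used only outside $G$. Then $c_f=O(g^{2.1}\ell)$, and we are done.

Suppose $f$ is faithful. Identify it with its true edge, and write $p=p_f$ and $\sigma=\Pr(f\in W)$. On $G$, the inequality $W'\ne N'$ requires $|N'|=2$ or $|W'|=2$, by Lemma 1(a). Either way $p_{N'}=O(g^2)$, by (8). Thus

$$
\Pr(W_f\ne N_f)=O(g^2).\tag{9}
$$

It follows that $\sigma=\nu p+O(g^2)=O(q_f)$. Also $\sigma\log(p/q_f)\le\sigma(p-q_f)/q_f=O(g^2)$. Therefore

$$
c_f\le\sigma\log(1/p)+\sigma+O(g^2),\tag{10}
$$

which is $O(g\ell)$.

We now bound the conditional entropy from below. Put $\pi_s=\Pr(W_f=s\mid W_{-f})$ for $s\ne0$, and $\pi=\sum_{s\ne0}\pi_s$. Using $-(1-\pi)\log(1-\pi)\ge\pi-\pi^2$ and $\pi^2\le\nu\sum_s\pi_s^2$, we get

$$
H(W_f\mid W_{-f})\ge\mathbb E\Bigl[\mathbf 1_{f\in W}\Bigl(\log\frac1{\pi_{W_f}}+1-\nu\pi_{W_f}\Bigr)\Bigr].\tag{11}
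$$

For a pattern $y$ with $f\in W(y)$, let $\rho(y)=\Pr(N_f=W_f(y)\mid Y=y)$. Deleting the substitution on $f$ from $W(y)$ gives the reconstruction of some pattern $y^-$. By independence of the true increments,

$$
\Pr(Y=y^-)\ge\Pr(Y=y^-,N_f=0)=\frac{1-\nu p}{p}\,\rho(y)\Pr(Y=y).
$$

The two reconstructions agree off $f$, so $\pi_{W_f}\le\min\{1,\Pr(Y=y)/\Pr(Y=y^-)\}$. With $\rho'=\max(\rho,p)$, this gives $\pi_{W_f}\le(1+O(g))p/\rho'$. By (10) and (11), it remains to prove

$$
\mathbb E\bigl[\mathbf 1_{f\in W}\bigl(\log(1/\rho')+p/\rho'\bigr)\bigr]=O(g^2).\tag{12}
$$

Let $A=\{y:f\in W(y),\ \rho(y)<\rho_0\}$, for a constant $\rho_0$ to be chosen. On $G\cap\{Y\in A\}$, map $N$ to $(N\setminus N')\cup W'$. The image has the same pattern, and agrees with $W$ on $f$. By (8), its probability is at least a constant multiple of that of $N$. Only edges within distance $800$ change, so the map is $O(1)$-to-one. Hence, for a constant $C_2$ independent of $\rho_0$,

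$$
\Pr(Y\in A)\le O(g^{2.1})+C_2\Pr(Y\in A,\ N_f=W_f)\le O(g^{2.1})+C_2\rho_0\Pr(Y\in A).
$$

Take $\rho_0=1/(2C_2)$. Then $A$ contributes $O(g^{2.1}\ell)$ to (12). Outside $A$, the integrand is at most $\mathbf 1_{f\in W}(1-\rho+p)/\rho_0$. Its expectation is $O(g^2)$ by (9). ∎

For the next two lemmas, fix a limiting estimate and a chart under which exactly $k\ge1$ knots are not fine. Choose a cover $M$ that contains them, with $|M|\le2k$.

Form a set $\mathcal D$ by taking all knots within distance $1000$ of $M$, and then repeatedly adding any knot with two or more neighbors in the set. Each addition merges components, so $|\mathcal D|=O(k)$. Every knot outside $\mathcal D$ has at most one link to $\mathcal D$.

Let $E_T$ be the set of edges of $T$ touching $\mathcal D$, and $E_\tau$ the set of edges of $\tau$ touching $\phi(\mathcal D)$. Call the remaining edges *outer*, and write $W_{\rm out}$ for their coordinates. The two trees have equally many outer edges, so $|E_T|=|E_\tau|=O(k)$.

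**Lemma 6.** *We have*

$$
\sum_{f\in E_\tau}c_f=O(kg\ell),\qquad R:=\sum_{f\in E_\tau}c_f-H(W_{E_\tau}\mid W_{\rm out})=O(kg^2).
$$

*Proof.* Build a competitor from $(T,p)$ by replacing each knot $\kappa\notin M$ with $\phi(\kappa)$, and giving its links and inner edges their lengths under $q$. Every knot of the competitor is fine. Mark its quantities with a superscript $\circ$, and give shared edges the same numbers for breaking ties.

Each region $\Omega$ outside $M$ is common to both trees. A component of $\{v\in\Omega:Z_v\ne Z_v^\circ\}$ must touch a link to $M$. Otherwise we could exchange the two assignments on that component, and each would have to be strictly better than the other.

Let $f$ be an outer edge at distance $t$ from $M$, and suppose $W_f\ne W_f^\circ$. An endpoint of $f$ then begins a path in $\Omega$ of at least $t$ vertices on which $Z\ne Z^\circ$. For one of the two reconstructions, at least half of these vertices are errors. Adjoin to the path all error components of that reconstruction that meet it. At least half of the resulting connected set consists of these components, so the set is crowded by (5). By (6),

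$$
\Pr(W_f\ne W_f^\circ)\le2g^{t/20}.
$$

There are $O(k6^t)$ outer edges at distance $t$, and $t>1000$. Also $H(W_f-W_f^\circ)=O(\Pr(W_f\ne W_f^\circ)^{1/2})$, and an edge used by $W^\circ$ has weight $O(\ell)$. Summing gives

$$
\sum_{f\text{ outer}}(c_f^\circ-c_f)\le O(kg^3),\qquad |H(W_{\rm out})-H(W^\circ_{\rm out})|=O(kg^3).
$$

Let $E^\circ$ be the set of the competitor's other edges, of which there are $O(k)$. Since $J\le J^\circ$,

$$
\sum_{E_\tau}c_f\le\sum_{E^\circ}c_f^\circ+O(kg^3).
$$

Both $W$ and $W^\circ$ are one-to-one functions of $Y$, so they have equal entropy. By the chain rule,

$$
H(W_{E_\tau}\mid W_{\rm out})\ge H(W^\circ_{E^\circ}\mid W^\circ_{\rm out})-O(kg^3)\ge\sum_{f\in E^\circ}H(W_f^\circ\mid W_{-f}^\circ)-O(kg^3).
$$

Apply Lemma 5 to the competitor. ∎

### Improving the chart

**Lemma 7.** *There is a chart under which only $o(k)$ knots are not rough.*

*Proof.* **Step 1: terminals.** The *terminals* are the tips in $\mathcal D$ and the outside endpoints of the links leaving $\mathcal D$. We identify the endpoint of such a link in $T$ with its endpoint in $\tau$. Then $E_T$ and $E_\tau$ are forests whose leaves are the terminals, and whose other vertices have degree three.

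Call an edge of $T$ *admissible* if it is a link or belongs to $E_T$. For every terminal $t$, admissible edge $i$, and increment $s\ne0$,

$$
\Pr(Z_t\ne X_t)=O(g^{1.9}),\qquad \Pr(Z_t\ne X_t\mid N_i=s)=O(g).\tag{13}
$$

This is trivial for tips in $\mathcal D$. For any other terminal, apply Lemmas 2 and 3 at its knot. They give $Z_t=\tilde X_t=X_t$ when $N'$ is empty, or is a single substitution on anything but a fragile edge of that knot. Conditioning on $N_i=s$ raises the exceptional probability in Lemma 2 to at most $O(g^3/p_i)=O(g)$. A further nearby substitution also has probability $O(g)$. This proves (13).

For an outer link $i$, the same argument gives $\Pr(i\notin W\mid N_i\ne0)=O(g)$. Faithfulness gives $\Pr(i\in W)=O(p_i)$. Conditioning on whether $i\in W$, we obtain

$$
H(N_i\mid W_{\rm out})=O(p_i)+O(gp_i\ell)=O(p_i).\tag{14}
$$

**Step 2: blocks.** Put $K=\lfloor\ell^{1/4}\rfloor$. Delete $O(k/K)$ edges of $E_\tau$ so that each remaining component, called a *block*, has at most $K$ vertices. To do this, root each tree at a leaf and repeatedly cut off a minimal subtree with more than $K/3$ vertices.

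Let $n_B$ be the number of terminals in block $B$. A binary tree with $j$ leaves has $2j-3$ edges, and each deletion adds one component. Hence

$$
\sum_B(2n_B-3)\ge|E_\tau|-o(k).\tag{15}
$$

Omit the blocks with $n_B\le1$, which only increases the sum. We will discard $O(k/\sqrt\ell)$ further blocks. Since $K/\sqrt\ell\to0$, inequality (15) will remain true.

Put $R_B=\sum_{f\in B}c_f-H(W_B)\ge0$. Subadditivity of entropy gives $\sum_BR_B\le R$. Discard the blocks with $R_B>g^2\sqrt\ell$. Also discard those containing an edge with $q_f>g\ell$, which costs $c_f\ge\eta(g\ell)\ge g\ell^2/2$. By Lemma 6, we have discarded $O(k/\sqrt\ell)$ blocks.

The *span* of a remaining block is the subtree of $T$ spanned by its terminals. The states $Z$ on those terminals are nonconstant with probability $O(Kg\ell)$. By (13), the same holds for $X$. The ends of a path in $T$ differ with probability $(\nu/r)(1-\prod_i(1-rp_i))$, and the span is a union of at most $K$ paths. Its total length is therefore at most $g^{1-o(1)}$.

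**Step 3: spans rarely overlap.** Let $A$ be any set of edges of $T$. In the next display, include all original blocks, and treat each deleted edge as a block. We have

$$
H(W_{E_\tau}\mid W_{\rm out})\le H(N_A\mid W_{\rm out})+\sum_BH(W_B\mid N_A),\qquad \sum_{E_\tau}c_f\ge\sum_BH(W_B).
$$

Independence of the $N_i$ gives $I(W_B;N_A)\ge\sum_{i\in A}I(W_B;N_i)$. Therefore

$$
R\ge\sum_{i\in A}\Bigl(\sum_BI(W_B;N_i)-H(N_i\mid W_{\rm out})\Bigr).
$$

Define

$$
\lambda_{B,i}=\frac{I(W_B;N_i)}{\nu p_i\ell},\qquad \gamma_i=\frac{H(N_i\mid W_{\rm out})}{\nu p_i\ell},\qquad L_i=\frac{\log(1/p_i)}{\ell}.
$$

Choose $A$ to be the set of edges with a positive summand. Lemma 6 and $p_i\ge\delta g^2$ give

$$
\sum_i\Bigl(\sum_B\lambda_{B,i}-\gamma_i\Bigr)_+=O(k/\ell).\tag{16}
$$

Here $\gamma_i\le L_i+o(1)\le2+o(1)$ always. For outer links, $\gamma_i=o(1)$ by (14).

For a remaining block, let $P_B$ be the distribution of the pattern of $Z$ on its terminals. This pattern is a function of $W_B$. Let $i$ be an admissible edge of the span. Given $N_i=s\ne0$, the pattern is, with probability $1-o(1)$, the nonconstant pattern $S_{i,s}$ produced by that substitution alone. This follows from (13) and the length of the span. Data processing gives

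$$
I(W_B;N_i)\ge p_i\sum_{s\ne0}\Bigl((1-o(1))\log\frac1{P_B(S_{i,s})}-\log2\Bigr).\tag{17}
$$

In particular, $\lambda_{B,i}\ge1-o(1)$.

An outer link lying in $j\ge1$ spans thus contributes at least $j/4$ to (16). So does an edge of $E_T$ lying in $j\ge3$ spans. Discard the $O(k/\ell)$ blocks involved.

Every remaining span now lies in $E_T$. Indeed, a path between terminals that avoids outer links can enter, leave, or end in an outside knot only at its unique terminal, so it uses no edge within that knot. The spans have $O(k)$ edges in total. Discard the $O(k/\ell)$ blocks whose spans have more than $\ell$ edges.

Each span is now a subdivided binary tree with $2n_B-3$ *segments*, meaning maximal paths whose interior vertices have degree two. Each segment has $\nu$ *elementary patterns*, produced by one substitution on it. For a nonconstant pattern $S$, let $p_S$ be the total length of the segment for which $S$ is elementary, or zero if there is none. By (13),

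$$
|P_B(S)-p_S|\le g^{1.9-o(1)}.\tag{18}
$$

Choose a longest edge $i$ in each segment as its *representative*. Then $p_S\le\ell p_i$, so (17) and (18) give $\lambda_{B,i}\ge\min(L_i,1.9)-o(1)$. If $i$ also lies in another span, it contributes at least $0.9-o(1)$ to (16). Discard the $O(k/\ell)$ blocks involved.

The remaining representatives are distinct, and each lies in only one span. By (15), they include all but $o(k)$ edges of $E_T$. Each other edge lies in at most two spans, so only $o(k)$ segments have more than one edge. Call an edge *simple* if it is a whole segment of one span and lies in no other. We have shown that all but $o(k)$ edges of $E_T$ are simple.

The subtree of $B$ spanned by its terminals also has $2n_B-3$ segments, which we call the segments of $B$. Blocks are disjoint, so (15) shows that all but $o(k)$ of these are single edges as well. Define $q_S$ from them as we defined $p_S$.

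**Step 4: comparing a block with its span.** Let $Q_B$ be the terminal pattern distribution when the increments on $B$ are independent, with parameters $q$. The quantity $R_B$ is the relative entropy of $W_B$ with respect to that product distribution. Put

$$
\psi(a,b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2.
$$

By data processing,

$$
\psi(P_B(S),Q_B(S))\le g^2\sqrt\ell\quad\text{for every }S.\tag{19}
$$

The total length of $B$ is at most $g^{1-o(1)}$. For nonconstant $S$, we thus have $|Q_B(S)-q_S|\le g^{2-o(1)}$ and

$$
Q_B(S)\le2q_S+\sum_{S'+S''=S}q_{S'}q_{S''}+g^{3-o(1)}.\tag{20}
$$

The sum is over the $O(K^2)$ pairs of elementary patterns on different segments. Combining the first of these estimates with (18) and (19) gives

$$
|\sqrt{p_S}-\sqrt{q_S}|\le g^{0.95-o(1)},\qquad\text{and hence}\qquad |p_S-q_S|\le g^{1.4}.\tag{21}
$$

Let $i$ be a simple link whose adjacent edges in $E_T$ are all simple, and let $S$ be one of its elementary patterns. We claim that

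$$
q_S\ge g^{0.01}p_i.\tag{22}
$$

The conditional estimate before (17) gives $P_B(S)\ge p_i/2$. By (19), $Q_B(S)\ge p_ie^{-O(\sqrt\ell)}=p_ig^{o(1)}$. If (22) fails, then (20) supplies a pair with $q_{S'}q_{S''}\ge p_ig^{o(1)}$. Each factor is at most $g^{1-o(1)}$, so each is at least $g^{1+o(1)}$.

By (21), $S'$ and $S''$ are then elementary on two different segments of the span, with asymptotically the same lengths. By Lemma 1(a), these segments meet $i$ at a vertex. They are simple edges, so $\alpha_i\ge p_ig^{o(1)}$. This makes $i$ fragile, a contradiction, and proves (22).

**Step 5: the new chart.** Call a knot in $\mathcal D$ *clean* if all edges of $E_T$ that touch it, or are adjacent to an edge touching it, are simple. All but $o(k)$ knots in $\mathcal D$ are clean. A nonterminal endpoint of a simple edge is a branch vertex of its span, so the edges touching a clean knot lie in a single span. By (22), each link of a clean knot splits the terminals as some segment of the corresponding block does.

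Regard the segments of a block and of its span as edges. In both trees, contract every segment whose split is not that of a link of a clean knot. The Splits-Equivalence Theorem [Semple and Steel, 2003, Theorem 3.1.4] says that a labelled tree, in which every vertex of degree at most two carries a label, is determined up to isomorphism by its splits. The two contracted trees are therefore isomorphic.

A clean knot $\kappa$ is one contracted class of the span. Let $V_\kappa\subseteq\phi(\mathcal D)$ be the corresponding class of branch vertices and terminals in the block. It has the same terminals and the same number of outgoing segments as $\kappa$, and hence the same number of vertices. The sets $V_\kappa$ are disjoint.

Consider a segment within $V_\kappa$. If its split also occurs in the span, then retaining that split in the contraction shows that it belongs to a fragile edge of $\kappa$. Its elementary patterns thus have $p_S\le g^{1.9}$ in every case. By (21), $q_S\le g^{1.8}$.

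Define the new chart to agree with $\phi$ outside $\mathcal D$ and to map each clean $\kappa$ onto $V_\kappa$. Complete it to a bijection, fixing the tips throughout. By (21) and (22), a clean knot is rough provided that its neighbors in $\mathcal D$ are clean and all segments touching $V_\kappa$ are single edges. This excludes only $o(k)$ knots. An outside knot stays rough if it has no neighbor in $\mathcal D$, or if that neighbor is rough. Altogether, only $o(k)$ knots are not rough. ∎

### Theorems and proofs

*Proof of Theorems 2 and 3.* Fix a limiting estimate. Choose a chart that minimizes the number $k$ of knots that are not fine.

Suppose $k\ge1$. Lemma 7 gives a chart with $o(k)$ knots that are not rough, and hence with a cover of size $o(k)$. By Lemma 4, every knot at distance greater than $1000$ from this cover is fine. Since $\bar T$ has bounded degree, only $o(k)$ knots are not fine under the new chart. This is less than $k$ once $g$ is below a constant depending only on $r$ and $\delta$, which is a contradiction.

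Thus $k=0$, and Lemma 4 applies at every knot with the empty cover. Links and copies split the tips as their true edges do. Conversely, an edge of $\tau$ with the split of a fragile edge meets its designated pair, by Lemma 1(a), and so is a copy.

Every link has $\mu_i>0$ and $\hat p_i>0$. For fragile edges, Theorem 2(a,b) follows from the last sentence of Lemma 4. An edge whose split is not in $T$ is an inner edge that is not a copy, so it has length at most $g^{2.2}$. This proves Theorem 2.

Links and positive copies are faithful, and have length $(1+o(1))\bar p_i$. Every other true edge has $\hat p_i=0$ and $p_i\le2\alpha_i\le2g^2$. This proves the bounds in Theorem 3.

When the topology is fixed at $T$, run the same argument with the identity chart only. All inner edges are then copies, and the competitors in Lemmas 4 and 6 have topology $T$. In Lemma 7 we have $V_\kappa=\kappa$, so the new chart may again be taken to be the identity. The same contradiction shows that $k=0$. ∎

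*Proof of Theorem 1.* We always have $\alpha_i\le g^2$. If $p_i\ge(e-1+\delta)g^2$ on every edge, then $\mu_i\ge\delta g^2$ on every edge. By Theorem 2(a), every limiting estimate contains all splits of $T$ with positive length, and so has topology $T$. Lemma 1(d) gives the almost sure statement.

For the converse, choose an interior edge $i$. Give it length $(e-1-\delta/2)g^2$, give the two edges at one of its ends lengths just below $g$, and give every other edge length $2g^2$. For small $g$, we then have $\mu_i<-\delta g^2/4$. This inequality persists on an open neighborhood within the stated range. Theorem 2(b), applied with $\delta/4$ in place of $\delta$, gives $\hat p_i=0$ throughout that neighborhood. ∎
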